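\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theo}{Theorem}[section]
\newtheorem*{theointro}{Theorem}
\newtheorem*{corointro}{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{cond}{Assumption}

\title[When the invariant density determines the map]{When the invariant density determines the map; applications to estimation from independent samples}
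\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that several kinds of chaotic maps can be recovered from their absolutely continuous invariant measure $\mu$ alone. Let $T$ be the mixing return map of a quadratic map, for almost any non-regular parameter. Then the only $C^2$ maps that preserve $\mu$ are the iterates of $T$. If $T$ is a topologically exact, real analytic Collet--Eckmann interval map whose critical points are nondegenerate and not preperiodic, then every analytic map $S$ that preserves $\mu$ satisfies $S^j=T^k$ for some $j\ge1$, $k\ge0$. In dimension $d\ge2$, a Baire generic, strongly expanding, nonlinear $\beta$-transformation is the only $C^2$ map from the cube to the torus that preserves its measure, apart from the identity. In the first and third cases, the map can be estimated within suitable compact nonparametric classes from independent samples of $\mu$.
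\end{abstract}

\maketitle

Two functions are commonly estimated from an orbit of a chaotic system: the map $T$ and its invariant density $f$. Maume-Deschamps \cite{MD} gives exponential deviation inequalities for kernel estimators of both (see also \cite{BG,HSFS}). For unimodal maps, and for piecewise expanding maps in higher dimension, she has to leave the density aside. It is singular all along the forward images of the critical point, or of the boundary of the partition. The purpose of this paper is to show that these same singularities allow one to recover $T$ from $f$.

Finding a map with a prescribed invariant density is the inverse Frobenius--Perron problem \cite{EM}, and it is known for its lack of uniqueness. On an interval, any map that preserves Lebesgue measure gives a solution, after conjugation by the distribution function. Recent work on identifying dynamics from measures therefore uses more data, such as joint laws of consecutive states \cite{Bo}, or several densities together with their images \cite{BY}. We prove that in the following situations it is enough to ask that the solution be smooth. Precise statements are in Section \ref{results}.

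\begin{theointro}
Let $\mu$ be the absolutely continuous invariant probability of $T$, and let $S$ be a map that preserves $\mu$.
\begin{enumerate}
\item Let $T$ be a topologically exact Collet--Eckmann unimodal map with negative Schwarzian derivative, whose critical point is nondegenerate and has a typical orbit (Assumption \ref{typical}). If $S$ is $C^2$, then $S=T^k$ for some $k\ge0$.
\item Let $T$ be a topologically exact, real analytic Collet--Eckmann interval map, whose critical points are nondegenerate and not preperiodic. If $S$ is real analytic, then $S^j=T^k$ for some $j\geq1$ and $k\ge0$.
\item Let $d\ge2$ and $T=G \bmod \Z^d$, where $G:[0,1]^d\to\R^d$ is Baire generic among smooth maps with sufficiently strong expansion. If $S:[0,1]^d\to\R^d/\Z^d$ is $C^2$, then $S$ is $T$ or the identity.
\end{enumerate}
\end{theointro}

The map $S$ is not assumed to be expanding, ergodic, close to $T$, or to have the same number of branches. By theorems of Avila and Moreira, the first statement applies to almost every non-regular quadratic map, after passing to its mixing return map. One consequence is that the dynamics can be learned without observing a single transition.

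\begin{corointro}
In cases (1) and (3), let $\FF$ be a $C^2$-compact class of maps that contains $T$ and no other iterate of $T$. From $n$ independent samples of $\mu$ one can build an estimator $\widehat T_n$ such that, for each $\eps>0$, the probability that $\widehat T_n$ is at $C^2$ distance at least $\eps$ from $T$ is exponentially small in $n$.
\end{corointro}

The closest earlier results that we know concern piecewise linear families with finitely many parameters. Huang and Wang \cite{HW} determined when two $\beta$-transformations have the same R\'enyi--Parry measure. The same question has since been studied for negative bases \cite{HLS}, alternate bases \cite{DL} and generalised $\beta$-transformations \cite{Gen}. These works compare explicit densities of two members of one family, and the idea of matching their jumps is already there. Our statements are closer in form to results on measures of maximal entropy of rational maps, due to Levin and Przytycki \cite{LP} and to Ye \cite{Ye}, and to the results of Hochman \cite{Ho} and Brown \cite{Br} on smooth symmetries of singular measures. Those rest on complex analysis or on the fractal structure of the measure. Here $\mu$ is equivalent to Lebesgue measure, so its blow-up at a typical point carries no information.

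We use exceptional points instead. In dimension one, $f$ has an inverse square root spike at each point of the critical orbits \cite{Yo,KN,No,Ru}. A smooth map that preserves $\mu$ must send spikes to spikes, and the size of the $n$th spike decays exponentially with $n$. So the sizes record, approximately, the order in which the critical orbit visits its points. In higher dimension there are exponentially many singularities of a given size. We then create, by perturbation, one periodic orbit whose singularities can be told apart from all the others.

Section \ref{results} contains the hypotheses and the statements, and Section \ref{proofs} the proofs. Section \ref{examples} gives examples, and maps that are not determined by their density.

\tableofcontents

\section{Hypotheses and statement of the results}\label{results}

We write $m$ for Lebesgue measure and $B(x,r)$ for an open ball. A map $S$ \emph{preserves} $\mu$ if $S_*\mu=\mu$. In that case $\mu(S(A))\ge\mu(A)$ for every interval or ball $A$. The identity counts as the iterate $T^0$. The letter $C$ denotes a positive constant that may change from line to line.

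\subsection{Interval maps}
Let $I$ be a compact interval and $T:I\to I$ a $C^\infty$ map with critical set $\Crit$. For $c\in\Crit$ and $k\ge1$, put
$$c_k=T^k(c),\qquad D_k(c)=|(T^{k-1})'(c_1)|,\qquad P=\{c_k: c\in\Crit,\ k\ge1\}.$$

\begin{cond}\label{CE}
The critical points lie in the interior of $I$, and $T''\neq0$ at each of them. The map is topologically exact: every nonempty open interval is mapped onto $I$ by some iterate. It satisfies the Collet--Eckmann condition: all periodic points are hyperbolic repelling, and there is $\lambda>1$ with $D_k(c)\ge C^{-1}\lambda^k$ for all $c$ and $k$.
\end{cond}

Such a map has a unique absolutely continuous invariant probability $\mu=fm$, and this measure is mixing \cite[Theorem I]{RS}.

\begin{cond}\label{typical}
The map $T$ has negative Schwarzian derivative and a single critical point $c$, and the endpoints of $I$ are $c_1$ and $c_2$. Moreover, as $n\to\infty$,
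$$\frac1n\log|c_n-c|\to0,\qquad \frac1n\sum_{k=1}^n\delta_{c_k}\to\mu\ \text{ weakly},\qquad \frac1n\log D_n(c)\to\int\log|T'|\,d\mu .$$
\end{cond}

\subsection{Maps in higher dimension}
Let $d\ge2$, $Q=[0,1]^d$ and $\T^d=\R^d/\Z^d$. We use the sup norm, so balls are cubes, and we write $\equiv$ for equality modulo $\Z^d$. For $G:Q\to\R^d$, let $T_G=G\bmod\Z^d$. We identify $Q$ and $\T^d$ up to a null set, so that $T_G$ can be iterated. For affine $G$ these are the multidimensional $\beta$-transformations considered in \cite{MD}.

\begin{defi}
Fix $2\le\kappa\le\infty$ and a sufficiently large constant $\Lambda\ge6$ that depends only on $d$. We denote by $\GG$ the open subset of $C^\kappa(Q,\R^d)$ defined by
$$\inf_{x\ne x'}\frac{|G(x)-G(x')|}{|x-x'|}>\Lambda .$$
\end{defi}

For $G\in\GG$, the map $T_G$ has a unique absolutely continuous invariant probability $\mu_G=f_Gm$ (Lemma \ref{standard}, where $\Lambda$ is chosen).

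\subsection{Main results}

\begin{theo}\label{unimodal}
Let $T$ satisfy Assumptions \ref{CE} and \ref{typical}. A $C^2$ map $S:I\to I$ preserves $\mu$ if and only if $S=T^k$ for some $k\ge0$.
\end{theo}

\begin{theo}\label{analytic}
Let $T$ be real analytic and satisfy Assumption \ref{CE}, and suppose that no critical point is preperiodic. If a real analytic map $S:I\to I$ preserves $\mu$, then $S^j=T^k$ for some $j\ge1$ and $k\ge0$.
\end{theo}

\begin{theo}\label{higher}
Let $d\ge2$. There is a residual set of $G\in\GG$ for which the only $C^2$ maps $S:Q\to\T^d$ that preserve $\mu_G$ are $T_G$ and the identity $x\mapsto x\bmod\Z^d$.
\end{theo}

\subsection{Estimation of the map}
Let $(T,\mu)$ be as in Theorem \ref{unimodal}, or let $(T,\mu)=(T_G,\mu_G)$ with $G$ as in Theorem \ref{higher}. Let $\FF$ be a set of maps, compact in the $C^2$ topology, that contains $T$ and no other iterate of $T$. Let $X_1,\dots,X_n$ be independent with law $\mu$, and let $\mu_n$ be their empirical measure. Write $W$ for the Kantorovich distance, and let $\widehat T_n$ be a measurable minimiser of
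$$S\longmapsto W(S_*\mu_n,\mu_n),\qquad S\in\FF .$$

\begin{coro}\label{estimation}
For every $\eps>0$ there are $C,M>0$, depending on $\eps$, $T$ and $\FF$, such that for all $n$
$$\P\big(\dist_{C^2}(\widehat T_n,T)\ge\eps\big)\le Ce^{-Mn}.$$
In particular $\widehat T_n\to T$ in $C^2$ almost surely.
\end{coro}

The proof gives no information on how $M$ depends on $\eps$.

\section{Proofs}\label{proofs}

\subsection{Main ingredient: the spikes of the density}
Let $T$ satisfy Assumption \ref{CE}. A \emph{lap} of $T^n$ is a maximal interval on which $T^n$ is monotone. We use the one-sided Koebe principle \cite{vSV,BRSS} in the following form. There are $K,\rho_0>0$ such that, if an inverse branch $g$ of an iterate of $T$ is a diffeomorphism on $(y-R,y+R)\subset I$ and $R\le\rho_0$, then
\begin{equation}\label{koebe}
|g'(y)|\le K|g'(z)|\qquad\text{whenever }|z-y|<R .
\end{equation}
(For negative Schwarzian derivative, $|g'|^{-1/2}$ is concave and one can take $K=4$.) Moving the centre gives $|g'(z)|\le K|g'(z')|$ whenever $z$ lies between $y$ and $z'$.

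For unimodal maps the next estimate goes back to \cite{NvS,Yo,KN,No}. We include a proof, in the spirit of \cite{NvS}, that allows several critical points.

\begin{prop}\label{spikes}
For almost every $y\in I$,
$$C^{-1}\le f(y)\le C\sum_{c\in\Crit}\sum_{k\ge1}\big(D_k(c)\,|y-c_k|\big)^{-1/2}.$$
\end{prop}

\begin{proof}
Choose $n_0$ and a lap $J_0$ of $T^{n_0}$ whose two endpoints are critical for $T^{n_0}$. Let $m_n=T^n_*(m|_{J_0})$, with density $h_n$, and put
$$M_n=\sup_{c\in\Crit,\ r>0}\frac{m_n(B(c,r))}{r},\qquad M_n^*=\max_{0\le j<n}M_j .$$
Each $M_n$ is finite because $P\cap\Crit=\emptyset$.

Let $n\ge n_0$ and $y\notin P$. Then $h_n(y)=\sum_g|g'(y)|$, where $g:T^nJ\to J$ runs over the inverse branches of $T^n$ on the laps $J\subset J_0$ with $y\in T^nJ$. For such a branch, let $R$ be the distance from $y$ to the boundary of $T^nJ$. Fix $\rho\le\rho_0$. If $R\ge\rho$, then $|g'(y)|\le K|g(B(y,\rho))|/(2\rho)$ by \eqref{koebe}. These branches contribute at most $C/\rho$ in total.

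Suppose $R<\rho$. The nearest endpoint of $T^nJ$ is the image of an endpoint $a$ of $J$, and $T^{n-k}a=c$ for some $c\in\Crit$ and $1\le k\le n$. Thus $R=|y-c_k|$. Let $A$ be the open interval between $y$ and $c_k$. The map $\tilde g=T^{n-k+1}\circ g$ is an inverse branch of $T^{k-1}$, and $|\tilde g'|$ tends to $1/D_k(c)$ at $c_k$. Hence $|\tilde g(A)|\le KR/D_k(c)$. The interval $T^{n-k}g(A)$ has the nondegenerate critical point $c$ as an endpoint, and $T$ maps it monotonically onto $\tilde g(A)$. Therefore
$$T^{n-k}g(A)\subset B\big(c,C\sqrt{R/D_k(c)}\big).$$
For given $(c,k)$ the intervals $g(A)\subset J_0$ are disjoint, and $|g'(y)|\le K|g(A)|/R$. So these branches contribute at most $CM_{n-k}(D_k(c)R)^{-1/2}$. We obtain
\begin{equation}\label{rec}
h_n(y)\le\frac C\rho+CM_n^*\sum_{(c,k):\ |y-c_k|<\rho}\big(D_k(c)\,|y-c_k|\big)^{-1/2},
\end{equation}
with $C$ independent of $n$ and $\rho$.

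For $c'\in\Crit$ and $r>0$ we have
$$\int_{B(c',r)}|y-c_k|^{-1/2}dy\le Cr\,|c'-c_k|^{-1/2},\qquad D_{k+1}(c)\le CD_k(c)\,|c'-c_k| .$$
Integrate \eqref{rec} over $B(c',r)$ when $r\le\rho$, and use $m_n(I)\le|I|$ when $r>\rho$. This gives
$$M_n\le \frac C\rho+CM_n^*\sum_{(c,k):\ \dist(c_k,\Crit)<2\rho}D_{k+1}(c)^{-1/2}.$$
The last sum tends to $0$ with $\rho$. For small $\rho$ we get $M_n\le C/\rho+M_n^*/2$, so $(M_n)$ is bounded. By \eqref{rec}, the $h_n$ with $n\ge n_0$ satisfy the upper bound of the proposition uniformly.

It also follows that the branches with $R<\rho$ contribute at most $C\sqrt\rho$ to $\int h_n=|J_0|$. Fix $\rho$ so that this is at most $|J_0|/2$. At some point $y$, the other branches then contribute at least $|J_0|/(2|I|)$. By \eqref{koebe}, $h_n\ge C^{-1}$ on $B(y,\rho)$. By exactness, one iterate $T^q$ maps every interval of length $2\rho$ onto $I$, so $h_{n+q}\ge C^{-1}$ on $I$.

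The Ces\`aro averages of $(h_n)_{n\geq n_0+q}$ are dominated by an integrable function, so they have a weak limit point in $L^1$. It is invariant and satisfies both bounds. By uniqueness it equals $|J_0|f$.
\end{proof}

We measure the size of the spike at $y$ by
$$w(y)=\limsup_{r\to0}\ r^{-1/2}\mu(B(y,r)),$$
and we call $\ell(y)=-2\log w(y)$ the \emph{level} of $y$. Both depend only on $\mu$. The quantity $r^{-1/2}\int_{B(y,r)}|z-c_k|^{-1/2}dz$ is at most $4$, and it tends to $0$ with $r$ unless $c_k=y$. So Proposition \ref{spikes} and dominated convergence give
\begin{equation}\label{upper}
\mu(B(y,r))\le C\sqrt r,\qquad w(y)\le C\sum_{(c,k):\ c_k=y}D_k(c)^{-1/2}.
\end{equation}

\begin{lem}\label{levels}
Suppose that no critical point of $T$ is preperiodic. Then $\{w>0\}=P$, and
\begin{equation}\label{clock}
|\ell(c_k)-\log D_k(c)|\le C\qquad\text{for all }c\in\Crit,\ k\ge1 .
\end{equation}
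Every $C^2$ map $S:I\to I$ that preserves $\mu$ has the following properties.
\begin{enumerate}
\item It is onto, it has finitely many critical points, and its set $V(S)$ of critical values is contained in $P$.
\item If $x\in P$, then $Sx\in P$ and $\ell(Sx)\le\ell(x)+\log\sup|S'|$.
\item For every $\eta>0$ there is $A$ such that each $y\in P$ with $\dist(y,V(S))\ge\eta$ has a preimage $x\in P$ under $S$ with $|\ell(x)-\ell(y)|\le A$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{upper}, $w$ is finite and vanishes outside $P$. The closed set $S(I)$ has full measure, so $S$ is onto. If $S'(x)=S''(x)=0$, then $S(B(x,r))$ has length $o(r^2)$ and hence measure $o(r)$. This is impossible because $\mu(B(x,r))\ge r/C$. The critical points of $S$ are thus nondegenerate, and so finite in number. If $S'(x)=0$, then $S(B(x,r))\subset B(Sx,Cr^2)$, which gives $w(Sx)>0$. This proves (1).

The inclusion $S(B(x,r))\subset B\big(Sx,(|S'(x)|+o(1))r\big)$ yields
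\begin{equation}\label{forward}
w(x)\le|S'(x)|^{1/2}\,w(Sx).
\end{equation}
Taking $S=T$, we get $w(c_1)>0$ and $w(c_k)\ge w(c_1)D_k(c)^{-1/2}$. Hence $\{w>0\}=P$, and (2) follows from \eqref{forward}.

Since no critical point is preperiodic, each critical orbit consists of distinct points. If the orbits of $c$ and $c'$ meet, their coincidences are exactly $c_{i+j}=c'_{i'+j}$, $j\ge0$, for some fixed $i,i'$. The ratio $D_{i+j}(c)/D_{i'+j}(c')$ does not depend on $j$. So \eqref{upper} gives $w(c_k)\le CD_k(c)^{-1/2}$, and \eqref{clock} follows.

If $y\notin V(S)$, then $S^{-1}B(y,r)$ is covered by the balls $B\big(x,(1+o(1))r/|S'(x)|\big)$ with $Sx=y$. Therefore
$$w(y)\le\sum_{Sx=y}|S'(x)|^{-1/2}\,w(x).$$
The number of terms is bounded, and $|S'(x)|$ is bounded below when $\dist(y,V(S))\ge\eta$. So some preimage has $\ell(x)\le\ell(y)+A$. Together with (2), this gives (3).
\end{proof}

\subsection{Proof of Theorem \ref{unimodal}}
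Let Assumptions \ref{CE} and \ref{typical} hold. The critical orbit is equidistributed, so $c$ is not preperiodic. We need two lemmas. The first says that, for most $n$, the level of $c_n$ determines $n$ up to a bounded error.

\begin{lem}\label{time}
Given $A,\eps>0$, there is $k_0$ such that the set of $n$ for which there exists $n'$ with
$$|\log D_{n'}(c)-\log D_n(c)|\le A\quad\text{and}\quad|n'-n|>k_0$$
has upper density at most $\eps$.
\end{lem}

\begin{proof}
Let $\varphi=\log|T'|$ and $\chi=\int\varphi\,d\mu\geq\log\lambda>0$. Given $\delta>0$, choose a continuous truncation $\bar\varphi=\max(\varphi,-L)$ with $\int(\bar\varphi-\varphi)\,d\mu<\delta$. By the ergodic theorem there is $q$ such that $\psi=\frac1q\sum_{j<q}\bar\varphi\circ T^j$ satisfies $\int|\psi-\chi|\,d\mu<2\delta$. Put
$$e_j=(\bar\varphi-\varphi)(c_j)+|\psi(c_j)-\chi|\ge0 .$$
By Assumption \ref{typical}, the Ces\`aro means of $(e_j)$ converge to a limit smaller than $3\delta$. For $n<n'$,
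$$\log D_{n'}(c)-\log D_n(c)=\sum_{n\le j<n'}\varphi(c_j)\ge\chi(n'-n)-2q\|\bar\varphi\|_\infty-\sum_{n\le j<n'}e_j .$$
Let $k_0=2(A+2q\|\bar\varphi\|_\infty)/\chi$. If $n,n'$ are as in the statement, the average of $e_j$ over the integers from $\min(n,n')$ to $\max(n,n')-1$ exceeds $\chi/2$. If $n\le N$ and $N$ is large, then $n'\le2N$, because $\log D_j(c)\sim\chi j$. By the Hardy--Littlewood maximal inequality on $\Z$, the number of such $n\le N$ is at most $C\chi^{-1}\sum_{j\le2N}e_j\le 6C\delta N/\chi$, with $C$ absolute. It remains to take $\delta$ small.
\end{proof}

The second lemma prevents a $C^2$ map from being glued together from infinitely many iterates of $T$.

\begin{lem}\label{jets}
Let $A>1$. For $k$ large enough, there is no $x\in I$ with
$$A^{-1}\le|(T^k)'(x)|\le A\quad\text{and}\quad|(T^k)''(x)|\le A.$$
\end{lem}

\begin{proof}
The Collet--Eckmann condition implies that the laps of $T^k$ have length at most $C\theta^k$, for some $\theta<1$ (\cite[Theorem A]{NS}; see also \cite[Corollary A]{RL}). Suppose that $x$ exists, and let $J$ be its lap. The function $u=|(T^k)'|^{-1/2}$ is convex on $J$, since the Schwarzian derivative is negative. Also $u(x)\ge A^{-1/2}$ and $|u'(x)|\le A^{5/2}$. For large $k$ it follows that $u\ge A^{-1/2}/2$ on $J$, so
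$$|T^kJ|\le4A|J|\le4AC\theta^k .$$

Let $j<k$ be the last time at which an endpoint of $J$ is mapped to $c$. The other endpoint either lies in $\partial I=\{c_1,c_2\}$ or was mapped to $c$ earlier. So $T^jJ$ has endpoints $c$ and $c_i$ for some $1\le i\le k+1$, and $|T^jJ|\ge e^{-o(k)}$. By \eqref{upper} and the lower bound on $f$,
$$C|T^kJ|^{1/2}\ge\mu(T^kJ)\ge\mu(T^jJ)\ge e^{-o(k)} .$$
The two estimates are incompatible for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unimodal}]
Let $S$ be $C^2$ and preserve $\mu$. For $k\in\Z$ define the closed sets
$$F_k=\{x: Sx=T^kx\}\quad(k\ge0),\qquad F_k=\{x:T^{|k|}(Sx)=x\}\quad(k<0).$$

\emph{Step 1: the sets $F_k$ cover almost all of $I$.}
Let $\eps>0$. Choose $\eta$ so that the closed $\eta$-neighbourhood of $V(S)$ has $\mu$-measure less than $\eps$. By equidistribution, the set of $n$ with $\dist(c_n,V(S))\ge\eta$ has lower density at least $1-\eps$. For these $n$, Lemma \ref{levels} provides $\pi(n)$ such that $S(c_{\pi(n)})=c_n$ and $|\log D_{\pi(n)}(c)-\log D_n(c)|$ is bounded. By Lemma \ref{time}, $|\pi(n)-n|\le k_0$ on a set of lower density at least $1-2\eps$.

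The map $\pi$ is injective, so the image of this set also has lower density at least $1-2\eps$. For $j$ in this image, $c_j$ lies in the closed set $\bigcup_{|k|\le k_0}F_k$. By equidistribution this closed set has $\mu$-measure at least $1-2\eps$.

\emph{Step 2: $k$ is constant between critical points of $S$.}
Let $Z$ be a nondegenerate compact interval on which $S'\ne0$, and let $F_k'$ be the set of accumulation points of $F_k\cap Z$. At $x\in F'_k$, the two sides of the equation defining $F_k$ have the same first and second derivatives. For $k<0$ this reads
$$(T^{|k|})'(Sx)=1/S'(x),\qquad (T^{|k|})''(Sx)=-S''(x)/S'(x)^3 .$$
By Lemma \ref{jets}, applied at $x$ or at $Sx$, only finitely many $F'_k$ are nonempty. The sets $(F_k\cap Z)\setminus F_k'$ are countable. By Step 1, the closed set $\bigcup_kF'_k$ has full measure in $Z$, so it equals $Z$.

Suppose $x\in F'_k\cap F'_l$ with $k>l$. If $l\ge0$, then $T^{k-l}$ fixes $T^lx$ with derivative $1$. If $l<0$, then $T^{k-l}$ fixes $x$ with derivative $1$, whatever the sign of $k$. As all periodic points are repelling, the sets $F'_k$ are disjoint. Since $Z$ is connected, it equals one of them. Thus each component of $\{S'\neq0\}$ lies in a single $F_k$.

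\emph{Step 3: $k$ does not change at a critical point $z$ of $S$.}
On a component adjacent to $z$ we must have $k\ge1$, since otherwise $(T^{|k|}\circ S)'=1$ near $z$ on that side. Then $(T^k)'(z)=0$, so $T^kz\in P$. If the two sides of $z$ had different exponents $k$ and $l$, then $T^kz=Sz=T^lz$ would be a periodic point in $P$, and there is none.

Hence $I=F_k$ for one $k$. If $k<0$, then $T^{|k|}$ is injective, because $S$ is onto. This is false, so $S=T^k$ with $k\geq0$. The converse is clear.
\end{proof}

\subsection{Proof of Theorem \ref{analytic}}
There may now be several critical orbits, and nothing is assumed about their distribution. We show that there are too few spikes of a given size for the points $T^aS^bx$ to be distinct. In this subsection the constants $C$, $C_1$, $C_2$ and $\gamma$ depend only on $T$.

Let $E_s=\{y\in P:\ell(y)\le s\}$ for $s\ge1$. By \eqref{clock} and the Collet--Eckmann condition,
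\begin{equation}\label{linear}
E_s\subset\{c_k:c\in\Crit,\ k\le Cs\},\qquad\#E_s\le Cs .
\end{equation}
The numbers $\log|T'(c_k)|$ are bounded above and their partial sums are bounded below, so $\sum_{k\le N}\big|\log|T'(c_k)|\big|\le CN$. With \eqref{clock} and \eqref{linear}, this gives
\begin{equation}\label{displacement}
\sum_{z\in E_{2s}}|\ell(T^az)-\ell(z)|\le Cqs\qquad\text{for integers }0\le a<q\le s .
\end{equation}
Along a critical orbit, the level tends to infinity and its increments are bounded above. So one critical orbit contains a set $Y$ whose levels differ pairwise by at least $1$, and such that $\#(Y\cap E_s)\ge2\gamma s$ for large $s$, with $\gamma>0$.

Fix an integer $p$, to be chosen below. By Lemma \ref{levels}, $V(S^p)$ is a finite subset of $P$, so it contains no periodic point of $T$. For $v\in V(S^p)$, the minimal time between two visits of a $T$-orbit to $B(v,\eta)$ therefore tends to infinity as $\eta\to0$. In view of \eqref{linear}, we can fix $\eta$ so that
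$$Y_s=\{y\in Y\cap E_s:\dist(y,V(S^p))\ge\eta\}$$
has at least $\gamma s$ elements for all large $s$.

Apply Lemma \ref{levels}(3) to $S^p$, and then Lemma \ref{levels}(2) to $S$. We obtain an integer $q\geq1$ and, for each $y\in\bigcup_sY_s$, a point $x_y\in P$ such that
$$S^px_y=y,\qquad|\ell(S^bx_y)-\ell(y)|\le q\quad(0\le b\le p).$$
For fixed $b$ and $s\ge q$, the map $y\mapsto S^bx_y$ is an injection of $Y_s$ into $E_{2s}$. So \eqref{displacement} gives, for large $s$, $0\le a<q$ and $0\le b<p$,
$$\sum_{y\in Y_s}|\ell(T^aS^bx_y)-\ell(y)|\le q\,\#Y_s+Cqs\le C_1q\,\#Y_s .$$
By Markov's inequality, at least $pq\gamma s/2$ triples $(y,a,b)$ satisfy
$$|\ell(T^aS^bx_y)-\ell(y)|\le2C_1q .$$
On the other hand, for large $s$ there are at most $(4C_1q+1)\,\#E_{2s}\le C_2qs$ pairs $(y,z)\in Y_s\times P$ with $|\ell(z)-\ell(y)|\le2C_1q$.

Take $p\ge4C_2/\gamma$. The number of triples then exceeds the number of pairs by at least $C_2qs$. Each $y$ occurs in at most $pq$ triples. So for at least $C_2s/p$ points $y\in Y_s$, two of the points $T^aS^bx_y$ coincide. Letting $s\to\infty$, we find $(a,b)\ne(a',b')$ such that
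$$T^aS^bx_y=T^{a'}S^{b'}x_y\qquad\text{for infinitely many }y.$$
No point of $P$ is preperiodic, so $b\ne b'$. Say $j=b'-b>0$. Then $T^az=T^{a'}S^jz$ for infinitely many $z\in P$.

The description of merging orbits in the proof of Lemma \ref{levels} shows that only finitely many pairs of distinct points of $P$ are identified by an iterate of $T$. We may therefore cancel $T^{\min(a,a')}$ on the left, for all but finitely many of these $z$. If $a<a'$, analyticity gives $T^{a'-a}\circ S^j=\mathrm{id}$. This is impossible, since $S$ is onto and $T$ is not injective. Hence $a\ge a'$, and analyticity gives $S^j=T^{a-a'}$. \qed

\subsection{Tangent functions and marked maps}
We turn to dimension $d\ge2$. For a $C^1$ map $H:Q\to\R^d$, write $J_H=|\det DH|$. If $J_H>0$ on $Q$, the transfer operator of $T_H$ is
$$L_Hu(y)=\sum_{x\in Q:\ H(x)\equiv y}\frac{u(x)}{J_H(x)} .$$
Note that $J_G\ge\Lambda^d>2$ for $G\in\GG$.

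\begin{lem}\label{covering}
Let $G\in\GG$ and let $B\subset\Int Q$ be an open cube of radius $\delta$. There are $n\ge1$ and contractions $g_t:Q\to B$, depending continuously on $t\in\R^d$ with $|t|\le\delta$, such that $T_{G+t}^n(g_tz)\equiv z$ for all $z\in Q$ and the intermediate iterates lie in $\Int Q$.
\end{lem}

\begin{proof}
If $B(x,r)\subset \Int Q$ and $r\ge\delta$, then $G(B(x,r))\supset B(G(x),\Lambda r)$. So, for all $|t|\le\delta$, the image of $B(x,r)$ under $G+t$ contains the closed cube of centre $G(x)$ and radius $4r$. That cube contains an integer translate of an open cube in $\Int Q$ of radius $\min(2r,1/2)$, together with its closure. Starting from $B$, repeat this at least once and until the radius is $1/2$. Then compose the inverse branches.
\end{proof}

\begin{lem}\label{standard}
If $\Lambda$ is large enough, then for every $G\in\GG$ the map $T_G$ has a unique invariant probability density $f_G$. It is bounded and bounded away from $0$, and $L_G^n1\to f_G$ in $L^\infty$. The map $G\mapsto f_G$ is continuous into $L^1$.
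\end{lem}

\begin{proof}
The map $T_G$ has finitely many pieces $\Int Q\cap G^{-1}(a+\Int Q)$, $a\in\Z^d$. Each has its boundary in $4d$ compact $C^2$ hypersurfaces, and a point lies in the closure of at most $2^d$ pieces. When the expansion is large compared with these numbers, Saussol's theorem \cite{Sa} applies. It says that $L_G$ is quasi-compact on a space of quasi-H\"older functions that embeds continuously in $L^\infty$. Its peripheral part consists of finitely many mixing components, permuted by $T_G$, and the density of each is bounded below on some ball. By Lemma \ref{covering} there is only one component, and its density is bounded below on $Q$. This gives all the assertions but the last.

For continuity we use total variation, as in \cite{GB}. By the trace inequality, $\Var_{\R^d}(u\Id_Q)\le C_d(\Var_{\Int Q}u+\|u\|_1)$. Push $u\Id_Q$ forward by $G$ and sum over integer translates. The chain rule gives
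$$\Var_{\Int Q}L_Gu\le C'_d\,\Lambda^{-1}\Var_{\Int Q}u+C(G)\|u\|_1,$$
with $C(G)$ locally bounded in the $C^2$ topology. For $\Lambda\ge2C_d'$ we get $\Var_{\Int Q} f_G\le2C(G)$. If $G_i\to G$, the sequence $(f_{G_i})$ is thus precompact in $L^1$. Its limit points are $T_G$-invariant, so they equal $f_G$.
\end{proof}

The \emph{tangent} of $u\in L^\infty(\T^d)$ at $y$, denoted $\tau_yu$, is the limit in $L^1_{\rm loc}(\R^d)$ of $\xi\mapsto u(y+r\xi)$ as $r\downarrow0$, when it exists. Since $\|\tau_yu\|_\infty\le\|u\|_\infty$, tangents pass to limits in $L^\infty$. Let $\Gamma(x)$ be the tangent cone of $Q$ at $x$, so that $\Gamma(x)=\R^d$ for interior $x$. If $u$ has tangents everywhere, and $H$ is $C^1$ with $J_H>0$, a change of variables near each of the finitely many preimages of $y$ gives
\begin{equation}\label{tangent}
\tau_yL_Hu=\sum_{x\in Q:\ H(x)\equiv y}\frac1{J_H(x)}\big(\Id_{\Gamma(x)}\,\tau_xu\big)\circ DH(x)^{-1}.
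\end{equation}
In particular the functions $L_G^n1$ have tangents everywhere, and hence so does $f_G$.

Call a function on $\R^d$ \emph{simple} if it is constant on the components of the complement of finitely many linear hyperplanes. Its \emph{jump} across a linear hyperplane $\Pi$ is the essential supremum, on $\Pi$, of the absolute difference of its two one-sided values. This is a seminorm bounded by twice the sup norm, so it extends to uniform limits of simple functions.

A \emph{chain} of length $n$ from $x_0$ to $y\in\T^d$ is a sequence $x_0,\dots,x_{n-1}$ in $Q$ with $G(x_i)\equiv x_{i+1}$ and $G(x_{n-1})\equiv y$. It is a \emph{boundary chain} if $x_0\in\partial Q$.

\begin{defi}
Suppose that the orbit $v_0=0$, $v_{n+1}\equiv G(v_n)$ of the vertex $0$ is a finite set $F$, with $v_n\in\Int Q$ for $n\ge1$. Let $O$ be the periodic orbit in which it ends, and put
$$\Gamma_n=DG(v_{n-1})\cdots DG(v_0)\,[0,\infty)^d,\qquad J_n=J_G(v_0)\cdots J_G(v_{n-1}).$$
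We call such a map $G\in\GG$ \emph{marked} if:
\begin{itemize}
\item[(M1)] every boundary chain that ends in $F$ starts at $0$;
\item[(M2)] at most $d$ boundary chains that do not start at $0$ end at any given point;
\item[(M3)] for each $y\in O$, the hyperplanes that bound the cones $\Gamma_n$ with $v_n=y$ are all distinct.
\end{itemize}
\end{defi}

\begin{lem}\label{dense}
For every nonempty open $U\subset\Int Q$, the marked maps with $O\cap U\ne\emptyset$ are dense in $\GG$.
\end{lem}

\begin{proof}
After a small translation, $G(0)\equiv z_0\in\Int Q$. For small $\delta$, apply Lemma \ref{covering} to a cube of radius $\delta$ in $U$. The fixed point of the resulting contraction is a periodic point $p(t)\in U$ of $T_{G+t}$, continuous in $t$. Apply the lemma also to $B(z_0,\delta)$, and call the contractions $g_t$. By Brouwer's theorem, $t\mapsto g_t(p(t))-z_0$ has a fixed point with $|t|\le\delta$. For this $t$, the orbit of $0$ under $T_{G+t}$ reaches $p(t)$ through interior points. Rename $G+t$ as $G$. It suffices to show that (M1)--(M3) are generic in the Baire space of maps of $\GG$ that agree with $G$ on $F$.

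The derivatives at the points of $F$ can be varied freely. Let $v_{n_0}$ be the first point of the orbit in $O$, and let $A$ be the derivative along one period starting there. Condition (M3) fails only if $A^i\Pi=\Pi'$ for some $i\ge1$ and some hyperplanes $\Pi,\Pi'$ that bound $\Gamma_{n_0}$. As $d\ge2$, each of these is a proper algebraic condition on $A$, and $A$ can be varied without changing $\Gamma_{n_0}$. So (M3) is generic.

For (M1) and (M2) we count dimensions. If (M1) fails, take an offending chain and stop it when it first reaches a point $y\in F$. If (M1) holds and (M2) fails, take $d+1$ offending chains that end at one point $y$. In both cases let $X\subset Q$ be the set of points used, and $p=\#X$. Then $X\cap F=\emptyset$. Each $x\in X$ satisfies an equation $G(x)\equiv x'$ with $x'\in X\cup\{y\}$, which makes $pd$ scalar equations. We claim that $(X,y)$ has at most $pd-1$ free parameters.
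\begin{itemize}
\item If (M1) fails, then $y$ lies in a fixed finite set and one point of $X$ lies on $\partial Q$.
\item Suppose that (M2) fails, and that $X$ projects injectively into $\T^d\setminus\{y\}$. A chain in $X$ that ends at $y$ is then determined by its first point. So $d+1$ points of $X$ lie on $\partial Q$, which leaves at most $(p+1)d-(d+1)=pd-1$ parameters.
\item In the remaining case, $X\cup\{y\}$ projects to at most $p$ points of $\T^d$, and one of them has a zero coordinate.
\end{itemize}

Thus a failure gives a solution $u$ of one of countably many systems
$$G(x_i(u))=z_i(u),\qquad 1\le i\le p.$$
Here $x_i$ and $z_i$ are affine functions on a space of dimension less than $pd$, and the $x_i(u)$ are required to be distinct points of $Q\setminus F$. The admissible $u$ form a countable union of compact sets. For each such compact set, the maps that have a solution in it form a closed set.

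This closed set has empty interior. Indeed, extend a given map to a $C^1$ map on $\R^d$, and add a polynomial map of degree at most $p+\#F$ that vanishes on $F$. Its values at $p$ distinct points outside $F$ are arbitrary. So the pairs formed by a polynomial and a solution $u$ lie in a $C^1$ manifold whose dimension is smaller than that of the space of polynomials. The projection of this manifold to that space has measure zero.
\end{proof}

For $N\geq1$, let $\HH_N$ be the set of $H\in C^1(Q,\R^d)$ such that $\|H\|_{C^1}\le N$, the derivative $DH$ is $N$-Lipschitz, and $1/N\le J_H\le N$. It is compact in $C^1$. Let $R_N(G)$ be the set of pairs $(x,y)\in\T^d\times\T^d$ that are equal, or are joined in one direction or the other by a chain of length at most $N$. It is closed.

\begin{lem}\label{marked}
Let $G$ be marked, let $H\in\HH_N$, and suppose that $T_H$ preserves $\mu_G$. Then, for every $x\in O$, we have $T_Hx=(T_G|_O)^kx$ for some $k\in\Z$ with $|k|\le N$.
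\end{lem}

\begin{proof}
Iterate \eqref{tangent} for $G$. This writes $\tau_yL_G^n1$ as a sum over the chains of length $n$ that end at $y$. Each term is a constant times a product of indicators of cones, one for each point of the chain on $\partial Q$. The cone depends only on the boundary chain from that point to $y$.

If $y\notin O$, only finitely many boundary chains end at $y$, by (M2). Letting $n\to\infty$, we see that $\tau_yf_G$ is simple. By (M1) no boundary chain ends at $0$, so $\tau_0f_G$ is a constant $f_0>0$. For $y\in O$, condition (M1) gives in the limit
$$\tau_yf_G=\text{constant}+\sum_{n:\ v_n=y}\frac{f_0}{J_n}\,\Id_{\Gamma_n}.$$
By (M3), this function has jump $f_0/J_n$ across each hyperplane that bounds one of these cones $\Gamma_n$, and it has no other jump. So $O$ is exactly the set of points where the tangent of $f_G$ jumps across infinitely many hyperplanes.

Now apply \eqref{tangent} to $L_Hf_G=f_G$. It shows that every $y\in O$ has a $T_H$-preimage in $O$. As $O$ is finite, $T_H$ permutes it. Let $x\in O$ and $y=T_Hx$. All the terms of \eqref{tangent} except that of $x$ are simple. So, for all but finitely many hyperplanes $\Pi$, the jump of $\tau_yf_G$ across $DH(x)\Pi$ is $1/J_H(x)$ times the jump of $\tau_xf_G$ across $\Pi$. Hence there are $n,n'$ with
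$$v_n=x,\qquad v_{n'}=y,\qquad J_{n'}=J_H(x)\,J_n .$$
Since $J_{i+1}\ge2J_i$, we get $|n'-n|\le\log_2N\le N$.
\end{proof}

\subsection{Proof of Theorem \ref{higher}}
For a nonempty open $U\subset\Int Q$, $N\ge1$ and $\eps>0$, let $\GG(U,N,\eps)$ be the set of $G\in\GG$ with the following property. Whenever $H\in\HH_N$ and $T_H$ preserves $\mu_G$, there is $(x,y)\in R_N(G)$ with $x\in U$ and $\dist(T_Hx,y)<\eps$.

Every marked $G$ with $O\cap U\neq\emptyset$ is an interior point of this set. Otherwise there are $G_i\to G$ and $H_i\in\HH_N$ that violate the property, and we may assume $H_i\to H$ in $C^1$. By Lemma \ref{standard}, $T_H$ preserves $\mu_G$. Take $x\in O\cap U$ and apply Lemma \ref{marked}. The orbit $O$ is repelling and lies in $\Int Q$, so it persists under perturbation. The continuations $x_i$ and $y_i$ of $x$ and $T_Hx$ satisfy $(x_i,y_i)\in R_N(G_i)$ and $\dist(T_{H_i}x_i,y_i)\to0$. This is a contradiction.

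By Lemma \ref{dense}, each $\GG(U,N,\eps)$ therefore contains an open dense set. Intersect these sets over $U$ in a countable base, all $N$ and all rational $\eps$. Intersect further with the open dense set where $G(e_1)\not\equiv G(0)$, with $e_1=(1,0,\dots,0)$. Let $G$ belong to the resulting residual set, and write $T=T_G$.

Let $S:Q\to\T^d$ be $C^2$ and preserve $\mu_G$, and lift it to $H:Q\to\R^d$. Applying $\mu_G(S(B))\ge\mu_G(B)$ to small cubes gives $J_H\ge\inf f_G/\sup f_G$. So $H\in\HH_N$ for some $N$. The closed set $\{x\in Q:(x,Sx)\in R_N(G)\}$ meets the closure of every $U$, so it is all of $Q$. For almost every $x$, the orbits of $x$ and $Sx$ avoid $\partial Q$. Hence there is $k=k(x)$ with $|k|\le N$ and
$$Sx=T^kx\quad(k\ge0),\qquad\text{or}\qquad T^{|k|}(Sx)=x\quad(k<0).$$

Two $C^1$ maps have the same derivative at almost every point where they agree. So, almost everywhere, the cases $k<0$, $k=0$, $k=1$ and $k\ge2$ imply respectively
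$$J_H\le\tfrac12,\qquad J_H=1,\qquad J_H=J_G,\qquad J_H\ge2J_G .$$
These conditions define four disjoint closed sets, whose union has full measure and so equals $Q$. Since $Q$ is connected, one of the four cases holds almost everywhere. The first is impossible, because $S(Q)$ has full measure. The second gives the identity.

It remains to show the following, by induction on $N$: if $H$ is $C^1$ and $T_Hx=T^{k(x)}x$ almost everywhere with $1\le k(x)\le N$, then $T_H=T$. By the argument just given, either $k=1$ almost everywhere, and we are done, or $k\ge2$ almost everywhere. In the second case, let $a\in\Z^d$ satisfy $a+Q\subset G(Q)$. The map $z\mapsto H(G^{-1}(z+a))$ satisfies the hypothesis with $N-1$, so
$$H(G^{-1}(z+a))\equiv G(z)\qquad\text{for all }z\in Q .$$
As $\Lambda\ge6$, we can choose $a$ so that both $a$ and $a+e_1$ are admissible. Then $G(e_1)\equiv H(G^{-1}(a+e_1))\equiv G(0)$, which was excluded. \qed

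\subsection{Proof of Corollary \ref{estimation}}
Put $\Delta(S,\nu)=W(S_*\nu,\nu)$, and let $L$ be a common Lipschitz constant for the maps of $\FF$. Then
$$|\Delta(S,\mu_n)-\Delta(S,\mu)|\le(1+L)\,W(\mu_n,\mu),$$
where the distance on the right is taken on $I$ or on $Q$. Since $\Delta(T,\mu)=0$, the definition of $\widehat T_n$ gives $\Delta(\widehat T_n,\mu)\le2(1+L)W(\mu_n,\mu)$.

By Theorem \ref{unimodal} or \ref{higher}, the continuous function $\Delta(\cdot,\mu)$ vanishes on $\FF$ only at $T$. By compactness, it is at least some $\delta>0$ on the maps at $C^2$ distance at least $\eps$ from $T$. So the event in the statement implies $W(\mu_n,\mu)\ge\delta'$, where $\delta'=\delta/(2+2L)$. The $1$-Lipschitz functions that vanish at a given point have a finite $\delta'/4$-net in the sup norm. One function $\varphi$ of this net must then satisfy $|\int\varphi\,d(\mu_n-\mu)|\ge\delta'/2$. Hoeffding's inequality and a union bound give the estimate, and the Borel--Cantelli lemma gives the almost sure convergence. \qed

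\section{Examples and counterexamples}\label{examples}

\subsection{In dimension one: typical quadratic maps}
Let $T_a(x)=1-ax^2$, $0<a\le2$. Call $a$ non-regular if $T_a$ has no hyperbolic attracting periodic orbit. For almost every non-regular $a$ the following facts are known.
\begin{itemize}
\item The map $T_a$ has an absolutely continuous invariant probability, supported on a cycle of $p\geq1$ disjoint intervals \cite{Ly}. The interval $I$ of this cycle that contains $0$ has endpoints $T_a^p(0)$ and $T_a^{2p}(0)$. The return map $T_a^p|_I$ is unimodal and topologically exact.
\item The map $T_a$ is Collet--Eckmann, and the recurrence of its critical orbit is at most polynomial \cite{AM1}.
\item The critical orbit is equidistributed for the invariant measure, and the Lyapunov exponent of the critical value equals that of the measure \cite{AM2}.
\end{itemize}
The last two properties pass to the return map, which therefore satisfies Assumptions \ref{CE} and \ref{typical}. One has $p=1$ for a set of parameters of positive measure (see \cite{Yo}).

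\begin{coro}
For almost every non-regular $a$, the only $C^2$ maps $I\to I$ that preserve the absolutely continuous invariant probability of $T_a^p|_I$ are the iterates of $T_a^p|_I$.
\end{coro}

In Corollary \ref{estimation} one may take for $\FF$ the set of all $S:I\to I$ such that $S''$ is $L$-Lipschitz, $S'$ vanishes somewhere, and $S$ is monotone on each side of some point. This infinite-dimensional class is compact in $C^2$. It contains $T$ when $L$ is large, and it contains no other iterate of $T$.

\subsection{In dimension one: maps that are not determined}
Theorem \ref{unimodal} fails without some hypothesis on the distribution of the critical orbit.

\begin{prop}
Let $T=T_a|_I$ satisfy Assumption \ref{CE}, and suppose that its critical orbit is not dense in $I$. Then $\mu$ is preserved by an infinite-dimensional family of $C^\infty$ unimodal maps.
\end{prop}

\begin{proof}
The closed set $\overline P\ne I$ is forward invariant, so it is nowhere dense by exactness. Choose an open interval $U\subset(0,1)$ such that the closures of $U$ and $-U$ lie in $I\setminus\overline P$. The inverse branches that define $h_n$ in the proof of Proposition \ref{spikes} extend univalently to the complex discs with diameters $\pm U$. By \eqref{rec} and Koebe's distortion theorem, the $h_n$ extend to locally uniformly bounded holomorphic functions on these discs. So $f$ is analytic and positive on $\pm U$.

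Let $\eta$ be a small odd $C^\infty$ function with compact support in $U\cup(-U)$ and $\int_U\eta=0$. Let $\phi$ be the increasing map that sends $fm$ to $(f+\eta)m$. It is a $C^\infty$ diffeomorphism, equal to the identity outside $U\cup(-U)$. Since $T$ is even, $T_*(\eta m)=0$. Hence $T\circ\phi$ preserves $\mu$, and different functions $\eta$ give different maps.
\end{proof}

In Theorem \ref{analytic}, the hypothesis on preperiodic critical points cannot simply be dropped. The Chebyshev polynomials of degrees $2$ and $3$ both preserve the arcsine law, and they have no common iterate. Nor can one always take $j=1$. If $S$ is analytic and satisfies Assumptions \ref{CE} and \ref{typical}, then $T=S^2$ satisfies the hypotheses of the theorem, and $S$ is not an iterate of $T$.

\subsection{In higher dimension}
Theorem \ref{higher} does not hold for every $G\in\GG$, since all the expanding integer matrices preserve Lebesgue measure. Being a Baire category statement, it does not decide any particular example, such as a given affine map with non-integer coefficients. For $G$ in the residual set, Corollary \ref{estimation} applies to any $C^2$-compact class of maps $Q\to\T^d$ that contains $T_G$ but not the identity.

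\end{document}
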